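\documentclass[a4paper,12pt,oneside,reqno]{amsart}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\numberwithin{equation}{section}

\newtheorem{teor}{Theorem}
\newtheorem{prop}[teor]{Proposition}
\newtheorem{lem}[teor]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ec}{\mathbb{E}_{c}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\defi}{\equiv}
\newcommand{\be}{\beta}
\newcommand{\s}{\sigma}
\newcommand{\vare}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[The extent of replica symmetry in the ISP]
{On the extent of the replica symmetry phase of the independent set problem at large degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{05C80, 82B44, 60K35}
\keywords{random graphs, independent set problem, cavity method, de Almeida--Thouless condition}

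\begin{abstract}
We consider the soft version of the independent set problem on the Erd\H{o}s--R\'enyi graph of mean degree $\gamma$, at inverse temperature $\be<\infty$ and external field $h$. Kistler and Schmidt proved replica symmetry under a condition which does not involve $h$, and which for large $\gamma$ requires $\be=O(\gamma^{-3})$. We determine the best condition of this kind, to leading order in $\gamma$. There is a constant $B_\star$, defined through one-dimensional Gaussian integrals and numerically close to $8.4$, such that the following holds for every $\vare>0$ and every sufficiently large fixed $\gamma$. If $\be\sqrt\gamma\le B_\star-\vare$, then at every field the cavity operator has a unique fixpoint, finitely many spins decouple, and the replica symmetric formula for the free energy is exact. If $\be\sqrt\gamma\ge B_\star+\vare$, there is a field at which the spins do not decouple and the formula is wrong for every fixpoint.
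\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In the independent set problem (ISP) one looks for a largest set of pairwise non-adjacent vertices of a graph. On sparse random graphs, statistical mechanics approaches it through a soft version, in which occupied vertices are rewarded by a field and occupied edges are penalized. {\it How large can the penalty be, if the model is to be replica symmetric whatever the field?} We answer this question for Erd\H{o}s--R\'enyi graphs of large mean degree.

Let $\Sigma_N\defi\{0,1\}^N$, and let $(g_{ij})_{1\le i<j\le N}$ be independent Bernoulli$(\gamma/N)$ variables. For $0\le\be<\infty$ and $h\in\R$ the Hamiltonian is
\begin{equation}\label{ham}
H(\s)\defi h\sum_{i\le N}\s_i-\be\sum_{i<j}g_{ij}\s_i\s_j .
\end{equation}
We write $Z_N\defi\sum_\s e^{H(\s)}$ for the partition function, and $\la\cdot\ra$ for the Gibbs average over one or several replicas. We shall study the free energy and the mean square correlation of two spins,
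\begin{equation}
f_N(\be,h,\gamma)\defi\frac1N\E\log Z_N,\qquad
D_N\defi\E\big(\la\s_1\s_2\ra-\la\s_1\ra\la\s_2\ra\big)^2 .
\end{equation}

Kistler and Schmidt \cite{KS} proved that the cavity operator of this model has a unique fixpoint, that finitely many spins decouple, and that $f_N$ converges to the replica symmetric formula. Their results hold for all $h\ge0$ as soon as
\begin{equation}\label{KScond}
7(\gamma+\gamma^3)(e^{2\be}-1)\exp\big(\gamma(e^{2\be}-1)\big)<1 ,
\end{equation}
a condition which they expected to be far from optimal. For large $\gamma$ it forces $\be=O(\gamma^{-3})$. The general high temperature theorems of Talagrand \cite[Chapter 6]{Tal} and of Biswas, Chen and Sen \cite{BCS} reach at most $\be=O(\gamma^{-1})$. On the dynamical side, Schiller \cite{Sch} recently obtained a spectral gap for block dynamics under a criterion which covers \eqref{ham} for $\be\le c/\sqrt\gamma$, with an unspecified constant $c$. Exact boundaries of the replica symmetry phase are known for diluted models with a symmetry which makes the relevant fixpoint trivial \cite{GT,CEJKK}. There is no such symmetry here.

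We prove that, for large $\gamma$, condition \eqref{KScond} can be replaced by $\be\sqrt\gamma\le B_\star-\vare$, for an explicit constant $B_\star$. We also prove that this is the end of the road: every finite $\be$ with $\be\sqrt\gamma\ge B_\star+\vare$ admits a field at which replica symmetry is broken. In both statements $\gamma$ is fixed as $N\to\infty$, and the formula for the free energy carries no error term.

The constant comes from a de Almeida--Thouless condition \cite{AT} for the Sherrington--Kirkpatrick (SK) model with spins in $\{0,1\}$, see \cite{Rus}, taken at fixed density. For the usual SK model this condition is necessary for replica symmetry by Toninelli \cite{Ton}. It is sufficient by Chen \cite{Chen} for a centered Gaussian field, and by Lopatto \cite{Lop} for a constant field. These theorems do not cover our lattice gas, and we prove what we need about it directly.

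Comparison with a Gaussian model, as in \cite{GT,DMS}, determines the free energy only up to $O(\gamma^{-1/2})$. We use it instead to show that all pure states are close to each other, and then show by a cavity argument that two nearby states coincide. The first step uses the interpolations of Guerra \cite{Gue} and Talagrand \cite[Chapter 13]{Tal}. The idea of contracting pairs of states is due to Panchenko \cite{Pan}. For the SK model, the upgrade of a rough overlap bound by the cavity method appears in \cite{Tal,KN}. A difficulty specific to \eqref{ham} is that the cavity operator is far from being a contraction: it can amplify a change of density by a factor of order $\be\gamma\asymp\sqrt\gamma$.

\section{Main results}

\subsection{The phase of replica symmetry}

Throughout, we set
\[
\theta\defi1-e^{-\be},\qquad B\defi\be\sqrt\gamma,\qquad x(y)\defi\frac1{1+e^{-y}},\qquad w\defi x'=x(1-x).
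\]
Given a probability measure $\nu$ on $[0,1]$, let $X_1,X_2,\dots$ have law $\nu$ and let $r$ be Poisson$(\gamma)$, all independent. The cavity field and the cavity operator are
\[
Y_\nu\defi h+\sum_{i\le r}\log(1-\theta X_i),\qquad T\nu\defi\text{law of }x(Y_\nu),
\]
and the replica symmetric functional\footnote{In the statement of Theorem 3 of the first arXiv version of \cite{KS} the second term carries a plus sign. The proof given there yields the minus sign used here.} is
\begin{equation}\label{bethe}
\mathcal P(\nu)\defi\E\log(1+e^{Y_\nu})-\frac\gamma2\,\E\log(1-\theta X_1X_2).
\end{equation}
Both $T$ and $\mathcal P$ are continuous in $(h,\nu)$ for the weak topology. The fixpoints of $T$ thus form a compact set, which is non-empty by Schauder's theorem.

Let us see where the threshold comes from. If $\gamma$ is large and $B$ is bounded, $Y_\nu$ is nearly Gaussian, with variance $B^2\E X_1^2$. For $a\in[-\infty,\infty]$, $V\ge0$ and a standard Gaussian $z$ we therefore put
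\begin{equation}\label{gauss}
Y\defi a-\frac V2+\sqrt Vz,\qquad m\defi\E x(Y),\quad Q\defi\E x(Y)^2,\quad A\defi\E w(Y)^2 .
\end{equation}
With the obvious conventions at $a=\pm\infty$, the last three are continuous functions of $(a,V)$. For $b\ge0$, we call $(a,V)$ a {\it $b$-solution} if $V=b^2Q$, and we call $m$ its density. A fixpoint of $T$ should resemble a $B$-solution. A small noise added to the $X_i$ should then have its variance multiplied by $B^2A$ in one cavity step. The first value of $B$ at which this factor reaches one, at some density, is
\begin{equation}\label{Bstar}
B_\star\defi\inf\Big\{\sqrt{V/Q}\;:\;a\in\R,\ V>0,\ VA\ge Q\Big\}.
\end{equation}
Numerically, $B_\star\approx8.4$, and the infimum is reached near the density $0.23$. The proofs do not use these two values.

In the next three statements we fix $B_0<B_\star$ and assume that
\begin{equation}\label{region}
\gamma\ge\gamma_0,\qquad 0\le\be\sqrt\gamma\le B_0,\qquad h\in\R,
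\end{equation}
where $\gamma_0$ is a sufficiently large constant which depends only on $B_0$.

\begin{prop}\label{unique}
Under \eqref{region}, the operator $T$ has exactly one fixpoint $\nu_\star=\nu_\star(\be,h,\gamma)$.
\end{prop}

\begin{teor}\label{decoupling}
Under \eqref{region}, and for each fixed $k$, the marginal of the Gibbs measure on $(\s_1,\dots,\s_k)$ converges in distribution, as $N\to\infty$, to the random product measure $\bigotimes_{i\le k}\mathrm{Bernoulli}(X_i)$, where the $X_i$ are independent with law $\nu_\star$.
\end{teor}

\begin{teor}\label{free}
Under \eqref{region}, $\lim_{N\to\infty}f_N(\be,h,\gamma)=\mathcal P(\nu_\star)$.
\end{teor}

Under \eqref{KScond}, the decoupling in \cite{KS} comes with a rate $k^3/N$. We claim no rate in the region \eqref{region}.

\subsection{The phase of broken replica symmetry}

The constant $B_\star$ cannot be increased, not even if one gives up uniqueness and is free to choose the fixpoint.

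\begin{teor}\label{broken}
For every $B_1>B_\star$ there is $\gamma_1$ with the following property. If $\gamma\ge\gamma_1$ and $B_1/\sqrt\gamma\le\be<\infty$, then there exists $h>0$ such that
\begin{equation}\label{fail}
\limsup_{N\to\infty}f_N(\be,h,\gamma)<\min_{\nu:\,T\nu=\nu}\mathcal P(\nu),
\end{equation}
and $\limsup_{N\to\infty}D_N>0$.
\end{teor}

All four results rest on some properties of the solutions. Let $W$ be a Brownian motion independent of $z$. For finite $a$ define
\[
Y_t\defi Y+W_t-\frac t2,\qquad L_t\defi\frac{1+e^{Y_t}}{1+e^Y},\qquad
\Gamma(t)\defi\E L_tx(Y_t)^2,\qquad A_t\defi\E L_tw(Y_t)^2 .
\]
It\^o's formula gives $dL_t=L_tx(Y_t)\,dW_t$, and
\begin{equation}\label{ito}
\Gamma(0)=Q,\qquad\Gamma'(t)=A_t,\qquad A_0=A,\qquad\E L_t\log L_t=\frac12\int_0^t\Gamma .
\end{equation}

\begin{lem}\label{scalar}
We have $4\le B_\star<\sqrt{72}$. Moreover:
\begin{itemize}
\item[i)] If $b<B_\star$, then for each $a\in[-\infty,\infty]$ there is exactly one $b$-solution $(a,V)$. Its density $m_b(a)$ is continuous and strictly increasing in $a$.
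\item[ii)] If $b>B_\star$, some $b$-solution with finite $a$ satisfies $b^2A>1$.
\item[iii)] If $B_0<B_\star$, there is $\eta>0$ such that every $b$-solution with $b\le B_0$ satisfies $b^2A\le1-\eta$ and, if $a$ is finite, $b^2A_t\le1-\eta$ for all $t\ge0$.
\end{itemize}
\end{lem}

The bound for $t>0$ is the delicate one: it rules out a discontinuous transition below $B_\star$. Lemma \ref{scalar} is proved in the Appendix, independently of the rest. Theorems \ref{free} and \ref{broken} are proved in Section \ref{sec_free}, Proposition \ref{unique} in Section \ref{sec_T}, and Theorem \ref{decoupling} in Section \ref{sec_dec}.

The constants $C$, and those implicit in $O(\cdot)$, may depend on an upper bound for $B$, but not on $h$. We write $o_N(1)$ for terms which vanish as $N\to\infty$ at fixed $(\be,h,\gamma)$. The density and the overlap of configurations are
\[
M(\s)\defi\frac1N\sum_i\s_i,\qquad q(\s,\tau)\defi\frac1N\sum_i\s_i\tau_i .
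\]

\section{The free energy}\label{sec_free}

In this section we take for granted the results of Section \ref{sec_T} and the following two propositions. These are proved in Sections \ref{sec_quenched} and \ref{sec_annealed}. From the present section, their proofs use only Lemmas \ref{lindeberg} and \ref{guerra}.

\begin{prop}\label{quenched}
Assume \eqref{region}. Along any sequence of sizes $N$ on which $\E\la(M-\la M\ra)^2\ra\to0$, we have $D_N\to0$.
\end{prop}

\begin{prop}\label{annealed}
Let $\be,h,\gamma$ be arbitrary, and let $\pi_N$ be the empirical law of $(\la\s_i\ra)_{i\le N}$. Put $I_N\defi Nf_N-(N-1)f_{N-1}$. Then $|I_N|\le\log(1+e^h)+\be\gamma$ for $N\ge2\gamma+2$. Along any sequence of sizes on which $D_N\to0$, the distance from $\pi_N$ to the set of fixpoints of $T$ tends to zero in probability, and $I_N-\E\mathcal P(\pi_N)\to0$.
\end{prop}

\subsection{Below the threshold}

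\begin{proof}[Proof of Theorem \ref{free}]
Fix $\be,\gamma$ and let $h$ vary. By uniqueness and compactness, $\nu_\star$ is continuous in $h$. Hence so are $f(h)\defi\mathcal P(\nu_\star)$ and the mean $m_\star(h)$ of $\nu_\star$. Since $\partial_h\E\la M\ra=N\E\la(M-\la M\ra)^2\ra$, we have
\[
\int_\R\E\la(M-\la M\ra)^2\ra\,dh\le\frac1N .
\]
Every sequence of sizes thus has a subsequence along which the integrand vanishes for almost every $h$. Along it, Propositions \ref{unique}, \ref{quenched} and \ref{annealed} give $I_N\to f$ and $\E\la M\ra\to m_\star$ almost everywhere. By bounded convergence, both limits hold in $L^1_{\rm loc}(dh)$, and they do so along the full sequence.

Taking Ces\`aro means, $f_N\to f$ in $L^1_{\rm loc}$. The $f_N$ are $1$-Lipschitz in $h$ and $f$ is continuous, so the convergence holds at every $h$. For later use we note that, since $\partial_hf_N=\E\la M\ra$,
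\begin{equation}\label{C1}
f\text{ is differentiable everywhere, with }f'=m_\star .
\end{equation}
\end{proof}

\subsection{Comparison with a Gaussian model}

Let $G(\s)\defi(2N)^{-1/2}\sum_{i,j}J_{ij}\s_i\s_j$, with independent standard Gaussians $J_{ij}$, so that $\E G(\s)G(\tau)=Nq(\s,\tau)^2/2$. Set
\[
\widetilde H\defi BG-\frac{NB^2}4M^2+N\Big(hM-\frac{\gamma\theta}2M^2\Big).
\]
For $\ell\in\{1,2\}$, a non-empty set $\mathcal S\subset\Sigma_N^\ell$ and a Hamiltonian $K$, we write
\[
\Psi_{\mathcal S}(K)\defi\frac1N\log\sum_{\boldsymbol\s\in\mathcal S}\exp\sum_{l\le\ell}K(\s^l).
\]
The next two lemmas are versions of known results, see \cite{GT,DMS} for the first and \cite{Gue,Tal} for the second.

\begin{lem}\label{lindeberg}
Uniformly in $\mathcal S$, we have $\Var\Psi_{\mathcal S}(H)=o_N(1)$ and
\[
|\E\Psi_{\mathcal S}(H)-\E\Psi_{\mathcal S}(\widetilde H)|\le C\gamma\be^3+o_N(1).
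\]
\end{lem}

\begin{proof}
The Efron--Stein inequality bounds the variance by $C\be^2\gamma/N$. Put $\xi_{ij}\defi-\be(g_{ij}-\gamma/N)$. Up to a term bounded by $\be\gamma$,
\[
H=\sum_{i<j}\xi_{ij}\s_i\s_j+N\Big(hM-\frac{\be\gamma}2M^2\Big).
\]
The third derivative of $N\Psi_{\mathcal S}$ in each $\xi_{ij}$ is bounded by an absolute constant, and $\E|\xi_{ij}|^3\le\be^3\gamma/N$. Replace the $\xi_{ij}$, one at a time, by centered Gaussians of the same variance. By Taylor's formula this changes $\E\Psi_{\mathcal S}$ by at most $C\gamma\be^3+o_N(1)$. Raising the variances to $B^2/N$ and adding the diagonal terms of $G$ costs $o_N(1)$. Finally, $\be\gamma=\gamma\theta+B^2/2+O(\gamma\be^3)$.
\end{proof}

For $\boldsymbol\s,\boldsymbol\tau\in\Sigma_N^\ell$, let $\boldsymbol q(\boldsymbol\s,\boldsymbol\tau)$ be the $\ell\times\ell$ matrix of their overlaps, and let $\boldsymbol\s_i\defi(\s_i^l)_{l\le\ell}$. For matrices we use the Euclidean norm and scalar product.

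\begin{lem}\label{guerra}
Let $K:\mathcal S\to\R$, $b\ge0$ and $0<\zeta<1$. Let $z_i$ and $z_i'$, $i\le N$, be independent centered Gaussian vectors in $\R^\ell$ with covariances $C_0$ and $C_1-C_0$, and let $\E'$ integrate the $z_i'$. Then
\begin{align*}
&\frac1N\E\log\sum_{\boldsymbol\s\in\mathcal S}\exp\Big(K+b\sum_lG(\s^l)-\frac{Nb^2}4|\boldsymbol q(\boldsymbol\s,\boldsymbol\s)|^2\Big)\\
&\quad\le\frac1{N\zeta}\E\log\E'\Big[\sum_{\boldsymbol\s\in\mathcal S}\exp\Big(K+b\sum_i(z_i+z_i')\cdot\boldsymbol\s_i-\frac{Nb^2}2C_1\cdot\boldsymbol q(\boldsymbol\s,\boldsymbol\s)\Big)\Big]^\zeta\\
&\qquad+\frac{b^2}4\big(\zeta|C_0|^2+(1-\zeta)|C_1|^2\big).
\end{align*}
\end{lem}

\begin{proof}
Let $(v_\alpha)$ be Poisson--Dirichlet weights of parameter $\zeta$. We recall two facts \cite[Section 13.1]{Tal}. Suppose the $Z_\alpha$ are i.i.d., independent of the weights, and have all positive and negative moments. Then $\E\log\sum v_\alpha Z_\alpha=\zeta^{-1}\log\E Z_1^\zeta$, and the normalized weights proportional to $v_\alpha Z_\alpha$ have expected sum of squares $1-\zeta$.

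With independent copies $z'_{i,\alpha}$ of $z_i'$, put
\[
U_t(\boldsymbol\s,\alpha)\defi b\sqrt t\sum_lG(\s^l)+b\sqrt{1-t}\sum_i(z_i+z'_{i,\alpha})\cdot\boldsymbol\s_i ,
\]
and consider $N^{-1}\E\log\sum_{\boldsymbol\s,\alpha}v_\alpha\exp(K+U_t-\frac12\E U_t^2)$. At $t=1$ this is the left-hand side of the claim, and at $t=0$ it is the first term on the right. By Gaussian integration by parts, its derivative is
\[
\frac{b^2}4\,\E\big\la|C_{\alpha\alpha'}|^2-|\boldsymbol q(\boldsymbol\s,\boldsymbol\s')-C_{\alpha\alpha'}|^2\big\ra_t ,
\]
where $C_{\alpha\alpha'}$ equals $C_1$ if $\alpha=\alpha'$ and $C_0$ otherwise. We drop the negative term and use $\E\la\mathbf 1\{\alpha=\alpha'\}\ra_t=1-\zeta$.
\end{proof}

\subsection{Above the threshold}

The free energy of the Gaussian model at density $\mu$ is
\begin{align*}
\Phi_N(b,\mu)&\defi\frac1N\E\log\sum_{M(\s)=\mu}e^{bG(\s)}-\frac{b^2\mu^2}4,\\
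\Phi(b,\mu)&\defi\lim_{\vare\downarrow0}\limsup_{N\to\infty}\max_{|\mu'-\mu|\le\vare}\Phi_N(b,\mu').
\end{align*}
We have $-b^2/4\le\Phi_N\le\log2$ and $|\partial_b\Phi_N|\le b$. The function $\Phi$ is upper semicontinuous in $\mu$, and $\Phi+b^2\mu^2/4$ is convex in $b$. As $M$ takes only $N+1$ values, Lemma \ref{lindeberg} and Gaussian concentration give
\begin{equation}\label{upper}
f_N\le\max_\mu\Big\{\Phi_N(B,\mu)+h\mu-\frac{\gamma\theta}2\mu^2\Big\}+C\gamma\be^3+o_N(1).
\end{equation}

Let $b>0$, $a\in\R$ and $V,t\ge0$. Apply Lemma \ref{guerra} with $\ell=1$, $\mathcal S=\{M=\mu\}$, $K=Na(M-\mu)$, $C_0=V/b^2$ and $C_1=(V+t)/b^2$, and extend the sum on the right to $\Sigma_N$. This gives
\begin{equation}\label{onestep}
\Phi(b,\mu)\le\mathcal R(b,\mu;a,V)+\frac1\zeta\E\log\E_WL_t^\zeta+(1-\zeta)\frac{2Vt+t^2}{4b^2},
\end{equation}
where
\[
\mathcal R(b,\mu;a,V)\defi\E\log(1+e^Y)-a\mu+\frac{V^2}{4b^2}.
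\]
In particular $\Phi\le\mathcal R$, by taking $t=0$. We call a $b$-solution with finite $a$ and density $m$ {\it exact} if $\Phi(b,m)=\mathcal R(b,m;a,V)$.

Beyond $B_\star$ several solutions may share the same density, so it is not enough to exhibit an unstable one. The next lemma deals with this.

\begin{lem}\label{bad}
If $b>B_\star$, there is $\mu\in(0,1)$ such that no $b$-solution of density $\mu$ is exact.
\end{lem}

\begin{proof}
We make two observations. First, a solution with $b^2A>1$ is not exact; this is Toninelli's argument \cite{Ton}. The right-hand side of \eqref{onestep} equals $\mathcal R$ at $\zeta=1$. By \eqref{ito}, its $\zeta$-derivative there is
\[
\frac12\int_0^t\Big(\Gamma(t')-Q-\frac{t'}{b^2}\Big)dt',
\]
which is positive for small $t>0$. Some $\zeta<1$ therefore gives a bound strictly below $\mathcal R$.

Second, two exact solutions with the same density $\mu$ have the same $V$. Indeed, $\Phi(\cdot,\mu)$ is convex up to a smooth term, and an exact solution provides a smooth function $\mathcal R(\cdot,\mu;a,V)$ which touches it from above at $b$. Hence $\partial_b\Phi(b,\mu)$ exists and equals $-V^2/(2b^3)$.

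At fixed $V$, the function $Q$ increases strictly from $0$ to $1$ with $a$. So the $b$-solutions with finite $a$ form a continuous curve $(a(V),V)$, $0<V<b^2$. By Lemma \ref{scalar}-ii) and the first observation, there is $V_0\in(0,b^2)$ whose solution is not exact. Suppose that each $\mu\in(0,1)$ had an exact solution. By the second observation its variance $V(\mu)$ is well defined, and the sets
\[
\{\mu:V(\mu)\le V_0\},\qquad\{\mu:V(\mu)\ge V_0\}
\]
partition $(0,1)$. Both are non-empty, because $\mu^2\le V(\mu)/b^2\le\mu$. Both are closed in $(0,1)$. Indeed, if $\mu_j\to\mu\in(0,1)$, any limit point of $V(\mu_j)$ lies in $(0,b^2)$ and gives a solution of density $\mu$, which is exact by the upper semicontinuity of $\Phi$. This contradicts the connectedness of $(0,1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{broken}]
If $D_N\to0$, Proposition \ref{annealed} and Ces\`aro summation give $\liminf f_N\ge\min_{T\nu=\nu}\mathcal P(\nu)$. It thus suffices to prove \eqref{fail}.

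Suppose the claim is false. Then there is a sequence of pairs $(\be,\gamma)$, with $\gamma\to\infty$ and $B\to b\in(B_\star,\infty]$, such that for every $h>0$ some fixpoint $\nu$ satisfies $\mathcal P(\nu)\le\limsup_Nf_N$. Below, $o(1)$ refers to this sequence, and we pass to subsequences freely.

\smallskip
{\it The case $b<\infty$.} Take $\mu$ from Lemma \ref{bad} and set $h\defi\gamma\theta\mu$. Since $\gamma\theta\to\infty$ and $\gamma\be^3\to0$, completing the square in \eqref{upper} gives
\begin{equation}\label{up1}
\limsup_Nf_N\le\frac{\gamma\theta}2\mu^2+\Phi(b,\mu)+o(1).
\end{equation}
Let $m_\nu$ and $Q_\nu$ be the first two moments of $\nu$, and put $a_\nu\defi\gamma\theta(\mu-m_\nu)$. By Lemma \ref{clt}-i) we may assume that $(a_\nu,B^2Q_\nu)$ converges to a $b$-solution $(a,V)$, and $m_\nu$ to its density. If $a=+\infty$, then $m_\nu\to1$, which makes $a_\nu$ negative. This is absurd, and $a=-\infty$ is excluded in the same way. Hence $a$ is finite and $m_\nu\to\mu$. Expanding the second logarithm in \eqref{bethe},
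\begin{align*}
\mathcal P(\nu)&=\E\log(1+e^{Y_\nu})+\frac{\gamma\theta}2m_\nu^2+\frac{B^2}4Q_\nu^2+o(1)\\
&=\frac{\gamma\theta}2\mu^2+\mathcal R(b,\mu;a,V)+o(1).
\end{align*}
The solution is not exact, so this eventually exceeds the bound \eqref{up1}, a contradiction.

\smallskip
{\it The case $b=\infty$.} Set $h\defi\be\gamma/2$. Fix a large $b'$, and let $\be'\defi b'/\sqrt\gamma$, which is eventually smaller than $\be$. With the ratio $h/\be$ held fixed, $\be^{-1}\log Z_N$ is non-increasing in $\be$. We may therefore apply \eqref{upper} at $(\be',\be'\gamma/2,\gamma)$. Since $\gamma(1-e^{-\be'})=\be'\gamma-b'^2/2+o(1)$, we get
\[
\limsup_N\frac{f_N}\be\le\frac\gamma8+\frac{\sqrt\gamma}{b'}\Big(\Phi(b',\tfrac12)+\frac{b'^2}{16}+o(1)\Big).
\]
Use $\Phi\le\mathcal R$ with $V=b'^2/2-b'/\sqrt\pi$ and $a=V/2$. As $\E\log(1+e^{\sqrt Vz})=\sqrt{V/(2\pi)}+O(V^{-1/2})$,
\[
\Phi(b',\tfrac12)+\frac{b'^2}{16}\le\E\log(1+e^{\sqrt Vz})+\frac1{4\pi}
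=\frac{b'}{2\sqrt\pi}-\frac1{4\pi}+O(1/b').
\]
Hence there is an absolute constant $c>0$ such that, eventually,
\begin{equation}\label{up2}
\limsup_N\frac{f_N}\be\le\frac\gamma8+\Big(\frac1{2\sqrt\pi}-c\Big)\sqrt\gamma .
\end{equation}

To bound $\mathcal P(\nu)$ from below, put $y_i\defi-\be^{-1}\log(1-\theta X_i)\in[0,1]$. The function $t\mapsto\log(1-e^{-\be e^t})$ is concave, so
\[
(1-e^{-\be y_1})(1-e^{-\be y_2})\ge(1-e^{-\be})(1-e^{-\be y_1y_2}),
\]
that is, $-\log(1-\theta X_1X_2)\ge\be y_1y_2$. We also have $\log(1+e^y)\ge(y+|y|)/2$ and $\E Y_\nu=\be\gamma(\frac12-\E y_1)$. Together these give
\begin{equation}\label{low2}
\frac{\mathcal P(\nu)}\be\ge\frac{\E|Y_\nu|}{2\be}+\frac\gamma2\Big(\frac12-\E y_1+(\E y_1)^2\Big)\ge\frac\gamma8+\frac{\sqrt\gamma}2\,\E\Big|\frac{Y_\nu}B\Big| .
\end{equation}
If $|\E Y_\nu|/B\to\infty$, this exceeds \eqref{up2}. Otherwise $\E y_1\to1/2$, and $Y_\nu/B$ converges in law to a Gaussian of variance $\lim\E y_1^2\ge1/4$. In particular $|Y_\nu|/(1+\be)\to\infty$ in probability. Since $\nu$ is a fixpoint, $y_1$ has the law of the average of $x$ over $[Y_\nu-\be,Y_\nu]$. Hence $\E y_1(1-y_1)\to0$, and the limiting variance is $1/2$. Therefore $\liminf\E|Y_\nu/B|\ge1/\sqrt\pi$, and \eqref{low2} again exceeds \eqref{up2}.
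\end{proof}

\section{The $T$-operator, and uniqueness of the fixpoint}\label{sec_T}

We use a setting which covers both fixpoints and pure states. A {\it profile} is a measurable function $s$ from a probability space to $[0,1]$. Integration over that space is denoted by $\int$. Let $(v_i)$ be a Poisson process whose intensity is $\gamma$ times the underlying probability, let $\Ec$ be its expectation, and put
\[
Y(s)\defi h+\sum_i\log(1-\theta s(v_i)),\qquad X(s)\defi x(Y(s)).
\]
If $s$ has law $\nu$, then $X(s)$ has law $T\nu$. We call $s$ {\it $\delta$-consistent} if $|\Ec X(s)^j-\int s^j|\le\delta$ for $j=1,2$.

For two profiles $s,s'$ on the same space we use the same Poisson process, and write $X,X'$ for $X(s),X(s')$. We also set
\[
d\defi\|s-s'\|_2,\qquad\kappa\defi\gamma\theta\int(s-s'),\qquad\omega\defi\int(s^2-s'^2),
\]
so that $|\omega|\le2d$. Finally, with $Y^\tau\defi\tau Y(s)+(1-\tau)Y(s')$, let
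\[
\bar A\defi\int_0^1\Ec w(Y^\tau)^2\,d\tau,\qquad c_j\defi\int_0^1\Ec(x^jw)(Y^\tau)\,d\tau\quad(j=0,1,2).
\]

\begin{lem}\label{clt}
Consider a sequence of parameters with $\gamma\to\infty$ and $B\to b<\infty$, and a sequence of $\delta$-consistent profiles $s$ with $\delta\to0$. Suppose that $a_s\defi h-\gamma\theta\int s\to a\in[-\infty,\infty]$ and $B^2\int s^2\to V$.
\begin{itemize}
\item[i)] $Y(s)-a_s$ converges in law to $\sqrt Vz-V/2$, with bounded second moment. The pair $(a,V)$ is a $b$-solution, and $\int s$ converges to its density.
\item[ii)] If $b<B_\star$, any other such sequence $s'$ with the same parameters has the same limit $(a,V)$. If moreover $d\to0$, then $\bar A\to A(a,V)$.
\end{itemize}
\end{lem}

\begin{proof}
The first two cumulants of $Y(s)-a_s$ are $-\frac12B^2\int s^2+O(\be)$ and $B^2\int s^2+O(\be)$. For $j\ge3$, the $j$-th cumulant is at most $\gamma\be^j\to0$ in absolute value. This gives the convergence, and consistency gives the rest of i).

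For ii), suppose that the limits satisfy $a>a'$. Then $m_b(a)>m_b(a')$ by Lemma \ref{scalar}-i). So eventually $a_s>a_{s'}$ and $\int s>\int s'$, which contradicts the definition of $a_s$. Thus $a=a'$, and $V=V'$ by the same lemma. The last claim follows because $Y(s)-Y(s')$ has variance $O(d^2)$.
\end{proof}

Let $\eta$ be as in Lemma \ref{scalar}-iii). By Lemma \ref{clt} and compactness, there are $\delta_0>0$ and $\gamma_0$, depending only on $B_0$, such that under \eqref{region}
\begin{equation}\label{stable}
B^2\bar A\le1-\eta/2\quad\text{whenever $s,s'$ are $\delta_0$-consistent and $d\le\delta_0$.}
\end{equation}

We now linearize the cavity step. It is essential that the error terms vanish with $d$, and not merely with $1/\gamma$.

\begin{lem}\label{linear}
For $\be\le1$, $B\le B_0$, any $h$ and any two profiles,
\begin{align}
\Ec(X-X')&=-c_0\kappa-B^2c_1\omega+O\big(c_0(d+\be)d\big),\label{L1}\\
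\Ec(X^2-X'^2)&=-2c_1\kappa+B^2(\bar A-2c_2)\omega+O\big((d+\be)d\big),\label{L2}\\
\Ec(X-X')^2&\le B^2\bar A\,d^2+C(\kappa^2+\omega^2)+C(d+\be)d^2 .\label{L3}
\end{align}
\end{lem}

\begin{proof}
Put $\Delta\defi\log(1-\theta s)-\log(1-\theta s')$ and $\phi_\tau\defi\log(1-\theta s')+\tau\Delta$. Then $|\phi_\tau|\le\be$ and $|\Delta|\le C\be|s-s'|$. Expanding the logarithms, and using $\gamma\theta^2=B^2+O(\be)$,
\begin{equation}\label{moments}
\begin{gathered}
\gamma\int\Delta=-\kappa-\frac{B^2}2\omega+O(\be d),\qquad\gamma\int\Delta^2=B^2d^2+O(\be d^2),\\
\gamma\int\Delta\phi_\tau=\frac{B^2}2\omega+O\big((d+\be)d\big),\qquad\gamma\int|\Delta|\phi_\tau^2=O(\be d).
\end{gathered}
\end{equation}
Let $\chi=x$ or $\chi=x^2$. By the Mecke formula \cite[Chapter 4]{LP},
\[
\frac d{d\tau}\Ec\chi(Y^\tau)=\gamma\int\Delta\;\Ec\chi'(Y^\tau+\phi_\tau).
\]
The first three derivatives of $\chi$ are bounded by $Cw$, and $w(y+\phi)\le e^{|\phi|}w(y)$. By Taylor's formula and \eqref{moments}, the right-hand side is
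\[
-\kappa\,\Ec\chi'(Y^\tau)+\frac{B^2\omega}2\,\Ec(\chi''-\chi')(Y^\tau)+O\big((d+\be)d\;\Ec w(Y^\tau)\big).
\]
Integrating in $\tau$ gives \eqref{L1} and \eqref{L2}, because
\begin{equation}\label{calc}
x''-x'=-2xw,\qquad(x^2)''-(x^2)'=2w^2-4x^2w .
\end{equation}

Next, $(X-X')^2\le(Y(s)-Y(s'))^2\int_0^1w(Y^\tau)^2d\tau$. The Mecke formula for one and two points shows that $\Ec[(Y(s)-Y(s'))^2w(Y^\tau)^2]$ equals
\[
\gamma\int\Delta^2\,\Ec w(Y^\tau+\phi_\tau)^2+\gamma^2\iint\Delta(v)\Delta(v')\,\Ec w\big(Y^\tau+\phi_\tau(v)+\phi_\tau(v')\big)^2 .
\]
The first term is $B^2d^2\,\Ec w(Y^\tau)^2+O(\be d^2)$. By \eqref{moments}, the linear functional $\chi\mapsto\gamma\int\Delta\,\chi(\phi_\tau)$ has norm $O(|\kappa|+|\omega|+(d+\be)d)$ on $C^2[-1,0]$. The second term is obtained by applying this functional in both variables to a function with bounded derivatives. It is therefore at most a constant times the square of that norm, which proves \eqref{L3}.
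\end{proof}

\begin{proof}[Proof of Proposition \ref{unique}]
Suppose that there are two distinct fixpoints along a sequence of parameters with $\gamma\to\infty$ and $B\le B_0$. Necessarily $\be>0$. Let $s,s'$ be their quantile functions. Then $d>0$ is their quadratic Wasserstein distance, and $(X,X')$ is a coupling of the two laws. Hence
\begin{equation}\label{coupling}
d^2\le\Ec(X-X')^2 .
\end{equation}
By Lemma \ref{clt}, the two fixpoints have the same limit along a subsequence. So $d\to0$, and \eqref{stable} applies.

The left-hand side of \eqref{L1} equals $\kappa/(\gamma\theta)$. Solving for $\kappa$,
\[
\kappa=-\lambda B^2\frac{c_1}{c_0}\,\omega+o(d),\qquad\lambda\defi\frac{c_0}{c_0+1/(\gamma\theta)}\in(0,1).
\]
The left-hand side of \eqref{L2} equals $\omega$. Inserting the value of $\kappa$,
\[
\Big(1-B^2\bar A+2B^2\big(c_2-\lambda c_1^2/c_0\big)\Big)\,\omega=o(d).
\]
As $c_1^2\le c_0c_2$, the coefficient is at least $\eta/2$. Thus $\omega=o(d)$, and then $\kappa=o(d)$ because $c_1\le c_0$. Now \eqref{L3} and \eqref{coupling} give $d^2\le(1-\eta/2+o(1))d^2$, a contradiction.
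\end{proof}

\section{Asymptotical decoupling}\label{sec_dec}

We first confine the overlap to a short interval. We then deduce the quenched statement, Proposition \ref{quenched}, and prove the annealed one, Proposition \ref{annealed}. Theorem \ref{decoupling} follows at the end.

\subsection{Confining the overlap}

\begin{lem}\label{confine}
Let $B_0<B_\star$ and $\delta>0$. If $\gamma$ is large enough in terms of $B_0$ and $\delta$, then for all $B\le B_0$ and $h\in\R$ there is a number $Q$ such that $\E\la\mathbf 1\{|q(\s^1,\s^2)-Q|\ge\delta\}\ra=o_N(1)$.
\end{lem}

\begin{proof}
By Lemma \ref{scalar}-i) there is a finite $a$ with $h=a+\gamma\theta m_B(a)$. Let $V,m,Q$ belong to this $B$-solution. With independent standard Gaussians $\hat z_i$, consider
\begin{align*}
H_t(\s)\defi{}&\sqrt tBG-\frac{tNB^2}4M^2-\frac{N\gamma\theta}2(M-m)^2\\
&+\sum_i\Big(a+\sqrt{(1-t)V}\,\hat z_i-\frac{(1-t)V}2\Big)\s_i ,
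\end{align*}
so that $H_1-\widetilde H$ is a constant. Put
\[
\psi(t)\defi\E\log(1+e^Y)+\frac{tB^2Q^2}4,\qquad\epsilon(t)\defi\psi(t)-\E\Psi_{\Sigma_N}(H_t).
\]
Without the term in $(M-m)^2$, the spins at $t=0$ are independent Bernoulli$(m)$ variables under the averaged Gibbs measure. Jensen's inequality therefore gives $0\le\epsilon(0)\le\gamma\theta/N$. By Gaussian integration by parts,
\begin{equation}\label{eps}
\epsilon'(t)=\frac{B^2}4\,\E\la(q-Q)^2\ra_t .
\end{equation}
We claim that, for every possible value $\varrho$ of the overlap,
\begin{equation}\label{two}
\E\Psi_{\{q=\varrho\}}(H_t)\le2\psi(t)-2\eta^2(\varrho-Q)^2 .
\end{equation}

To see this, drop the negative term in $(M-m)^2$. Then apply Lemma \ref{guerra}, conditionally on the $\hat z_i$, with $\ell=2$, $b=\sqrt tB$, $\zeta=1/2$ and
\[
C_0=C_1=\begin{pmatrix}Q&\varrho\\\varrho&Q\end{pmatrix}\ \text{ if }\varrho\le Q,\qquad
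C_0=\begin{pmatrix}Q&Q\\Q&Q\end{pmatrix},\ C_1=\begin{pmatrix}\varrho&\varrho\\\varrho&\varrho\end{pmatrix}\ \text{ if }\varrho>Q .
\]
In both cases three constants appear. The off-diagonal entries of $\boldsymbol q$ contribute $b^2\varrho^2/2$ through $|\boldsymbol q|^2$, and $-b^2\varrho^2$ through $C_1\cdot\boldsymbol q$. The last term of the lemma is $b^2(Q^2+\varrho^2)/2$. The three add up to $tB^2Q^2/2$. Now insert the factor $e^{N\lambda(q-\varrho)}$, with $\lambda\in\R$, and remove the constraint. The sum factorizes over the sites, and
\[
\E\Psi_{\{q=\varrho\}}(H_t)\le\frac{tB^2Q^2}2-\lambda\varrho+2\,\E\log\E_W\big(1+e^{U_1}+e^{U_2}+e^{U_1+U_2+\lambda}\big)^{1/2}.
\]
The fields are as follows, with $t'\defi tB^2|\varrho-Q|$. If $\varrho>Q$, then $U_1=U_2=Y_{t'}$. If $\varrho\le Q$, then $U_1,U_2$ are jointly Gaussian copies of $Y$ with covariance $V-t'$, and they do not involve $W$.

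At $\lambda=0$ the right-hand side equals $2\psi(t)$, and its second derivative in $\lambda$ is everywhere at most $1/4$. If $\varrho>Q$, its first derivative at zero is, by \eqref{ito} and Lemma \ref{scalar}-iii),
\[
\Gamma(t')-\varrho\le-\eta(\varrho-Q).
\]
If $\varrho\le Q$, this derivative is
\[
\E x(U_1)x(U_2)-\varrho\ge Q-t'A-\varrho\ge\eta(Q-\varrho),
\]
because the derivative of $\E x(U_1)x(U_2)$ in the covariance is $\E w(U_1)w(U_2)\le A$. Optimizing over $\lambda$ proves \eqref{two}.

By \eqref{two} and Gaussian concentration, for each $t$ we have
\[
\la\mathbf 1\{q=\varrho\}\ra_t\le\exp N\big(2\epsilon(t)-2\eta^2(\varrho-Q)^2+N^{-1/4}\big)\quad\text{for all }\varrho ,
\]
outside an event whose probability is $o_N(1)$ uniformly in $t$. Hence $\E\la(q-Q)^2\ra_t\le\epsilon(t)/\eta^2+o_N(1)$. By \eqref{eps} and Gronwall's lemma, $\epsilon(1)=o_N(1)$.

Let $\mathcal S\defi\{|q-Q|\ge\delta\}$, which we may assume non-empty. Using \eqref{two} at $t=1$, Gaussian concentration, and then Lemma \ref{lindeberg}, we obtain
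\[
\E\Psi_{\mathcal S}(H)-2\,\E\Psi_{\Sigma_N}(H)\le-2\eta^2\delta^2+C\gamma^{-1/2}+o_N(1).
\]
For large $\gamma$ the right-hand side has a negative limit. The variance bound in Lemma \ref{lindeberg} concludes the proof.
\end{proof}

\subsection{Quenched decoupling}\label{sec_quenched}

For a probability measure $\mu$ on $\{0,1\}^n$ with covariance matrix $C_\mu$, put $v(\mu)\defi|C_\mu|/n$. For the Gibbs measure, $\E v^2=D_N+o_N(1)$.

\begin{lem}\label{product}
For every function $F$ we have $n^{-1}\sum_i\Cov_\mu(F,\s_i)^2\le\|F\|_\infty^2\,v(\mu)$. If $\mu'$ is a probability measure with $\mu'\le L\mu$, then $v(\mu')\le L\,v(\mu)$.
\end{lem}

\begin{proof}
With $u_i\defi\Cov_\mu(F,\s_i)$ we have $|u|^2=\Cov_\mu(F,u\cdot\s)\le\|F\|_\infty|C_\mu|^{1/2}|u|$. For the second claim, $0\le C_{\mu'}\le LC_\mu$ as quadratic forms.
\end{proof}

When $v(\mu)\to0$, the first inequality has two consequences, cf.\ \cite{BC}.
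\begin{itemize}
\item[(P1)] Multiplying $\mu$ by a bounded density changes its vector of magnetizations by a vanishing amount, in the normalized $\ell^2$ norm.
\item[(P2)] For fixed $k$, the joint law of the spins at $k$ independent uniform sites approaches the product of its marginals, in probability.
\end{itemize}
For (P2), take for $F$ a function of the first $k-1$ spins and argue by induction.

\begin{proof}[Proof of Proposition \ref{quenched}]
We shall choose $\vare\in(0,\delta_0/4)$, then $\delta$, then $\gamma_0$, all depending only on $B_0$. Let $\la\cdot\ra_-$ be the Gibbs measure of the graph induced on the first $N-1$ sites, and put
\[
R\defi e^h\prod_{i<N}(1-\theta g_{iN}\s_i)\in[0,e^h].
\]
The marginal of $\la\cdot\ra$ on these sites has density $(1+R)/\la1+R\ra_-$ with respect to $\la\cdot\ra_-$. This density is bounded above and below, uniformly in $N$. So the variance of the density of occupied sites vanishes under $\la\cdot\ra_-$ too. Moreover, by Lemma \ref{confine}, $b_N\defi\la\mathbf 1\{|q-Q|>2\delta\}\ra_-$ satisfies $\E b_N\to0$.

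\smallskip
{\it Step 1: decomposition into states.} We use the pinning argument of \cite{Mon,CKPZ}. Choose $K=K_N\to\infty$ so slowly that $K/N\to0$ and $2^K(\E b_N)^{1/2}\to0$. The numbers
\[
e_k\defi\E\big\la\,\la\s_{N-1}\mid\s_1,\dots,\s_k\ra_-^2\,\big\ra_-
\]
lie in $[0,1]$. By the Cauchy--Schwarz inequality,
\[
e_{k+1}-e_k\ge\E\big\la\Cov_-(\s_{N-1},\s_{k+1}\mid\s_1,\dots,\s_k)^2\big\ra_- .
\]
Hence the right-hand side is at most $1/K$ for some deterministic $k<K$. For $\alpha\in\{0,1\}^k$, let $p_\alpha$ be the probability of $\{(\s_1,\dots,\s_k)=\alpha\}$ under $\la\cdot\ra_-$, and let $\mu_\alpha$ be the conditional measure. By symmetry between the sites,
\begin{equation}\label{pure}
\E\sum_\alpha p_\alpha v(\mu_\alpha)^2\to0 .
\end{equation}

Let $s_\alpha(i)\defi\mu_\alpha(\s_i)$, a profile on $\{1,\dots,N-1\}$ with the uniform measure. We write $\Eh\defi\E\sum_{\alpha,\alpha'}p_\alpha p_{\alpha'}$, and use the notation of Section \ref{sec_T} for $(s,s')=(s_\alpha,s_{\alpha'})$. An event is called {\it typical} if its $\Eh$-probability tends to one.

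The variance of the density vanishes, so $\Eh\kappa^2\to0$. Next, let $b_\alpha$ be the probability of $\{|q-Q|>2\delta\}$ under $\mu_\alpha^{\otimes2}$. Then $p_\alpha^2b_\alpha\le b_N$, so $\sum_\alpha p_\alpha b_\alpha\le2^k\sqrt{b_N}$, which vanishes in mean. It follows that $\int s^2$, $\int s'^2$ and $\int ss'$ are typically within $3\delta$ of $Q$. Thus $d^2\le12\delta$ typically.

\smallskip
{\it Step 2: a cavity identity.} Define $p_\alpha^+$ and $s_\alpha^+$ in the same way, with the same $k$, for the $N$-system. Then
\[
p_\alpha^+=p_\alpha\frac{\mu_\alpha(1+R)}{\la1+R\ra_-},\qquad s_\alpha^+(N)=\frac{\mu_\alpha(R)}{1+\mu_\alpha(R)} .
\]
The neighbors of the site $N$ are independent of $\la\cdot\ra_-$. Up to $o_N(1)$ in total variation, they form the Poisson process $(v_i)$ of Section \ref{sec_T}. By \eqref{pure} and (P2), we may replace $\mu_\alpha(R)$ by $e^{Y(s_\alpha)}$. Hence we may replace $s_\alpha^+(N)$ by $X(s_\alpha)$, and $p_\alpha^+$ by $p_\alpha F_\alpha$, where
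\[
F_\alpha\defi\frac{1+e^{Y(s_\alpha)}}{\sum_{\alpha'}p_{\alpha'}(1+e^{Y(s_{\alpha'})})} .
\]
By (P1), $s_\alpha^+$ is close to $s_\alpha$ in the normalized $\ell^2$ norm on the first $N-1$ sites.

Let $\Lambda(s,s')$ be a continuous function of the joint law of $(s,s')$, and let $g$ be continuous on $[0,1]^2$. The sites $k+1,\dots,N$ are exchangeable in the $N$-system, so
\[
\E\sum_{\alpha,\alpha'}p_\alpha^+p_{\alpha'}^+\Lambda(s_\alpha^+,s_{\alpha'}^+)\Big[g\big(s_\alpha^+(N),s_{\alpha'}^+(N)\big)-\int g(s_\alpha^+,s_{\alpha'}^+)\Big]=o_N(1).
\]
After the above replacements, and with $\mathcal F\defi F_\alpha F_{\alpha'}$, this becomes
\begin{equation}\label{cavity}
\Eh\,\Lambda(s,s')\,\Ec\Big[\mathcal F\Big(g(X,X')-\int g(s,s')\Big)\Big]=o_N(1).
\end{equation}

\smallskip
{\it Step 3: the weight $\mathcal F$.} Put $\Xi\defi Y(s)-Y(s')=\sum_i\Delta(v_i)$. By Jensen's inequality, both $F_\alpha$ and $1/F_\alpha$ are at most $\sum_{\alpha'}p_{\alpha'}e^{|\Xi|}$. With norms taken under $\Ec$, this gives
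\[
\|F_\alpha-1\|_4\le\sum_{\alpha'}p_{\alpha'}\|e^{|\Xi|}-1\|_4 .
\]
By \eqref{moments}, $\log\Ec e^{\lambda\Xi}=\gamma\int(e^{\lambda\Delta}-1)=O(|\kappa|+d)$ for $|\lambda|\le4$. So $\|e^{|\Xi|}-1\|_4$ is bounded uniformly in $N$, and it is $O((|\kappa|+d)^{1/4})$ when $|\kappa|\le1$. By Step 1, we can choose $\delta$, depending only on $\vare$ and $B_0$, such that typically
\begin{equation}\label{typ}
d\le\vare,\qquad\|\mathcal F-1\|_2\le\vare .
\end{equation}
We claim that \eqref{typ} implies
\begin{equation}\label{weight}
\Ec|\mathcal F-1|\,|\Xi|\le C\vare(d+|\kappa|),\qquad\Ec|\mathcal F-1|\,\Xi^2\le C(\vare+\be)(d^2+\kappa^2).
\end{equation}
The first bound follows from \eqref{moments} and the Cauchy--Schwarz inequality. For the second, note that $|\Ec\Xi|\le C(d+|\kappa|)$, and write
\[
(\Xi-\Ec\Xi)^2=\sum_i\Delta(v_i)^2+\mathcal J .
\]
Here $\mathcal J$ is the double integral of $\Delta\otimes\Delta$ against the compensated Poisson process, so $\|\mathcal J\|_2=\sqrt2\,\gamma\int\Delta^2\le Cd^2$, see \cite[Chapter 12]{LP}. Adding one point to the process multiplies $\mathcal F$ by a factor in $[e^{-2\be},e^{2\be}]$. The Mecke formula therefore bounds $\Ec|\mathcal F-1|\sum_i\Delta(v_i)^2$ by $C(\vare+\be)\gamma\int\Delta^2$. This proves \eqref{weight}.

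\smallskip
{\it Step 4: the states coincide.} We use \eqref{cavity} three times. Its integrand is bounded uniformly in $N$, so atypical events contribute $o_N(1)$.

First let $j\in\{1,2\}$ and $\iota(s)\defi\Ec X(s)^j-\int s^j$. Take $g(X,X')=X^j$ and $\Lambda=\operatorname{sgn}(\iota)(|\iota|-\delta_0/2)_+$. By \eqref{typ}, the inner expectation in \eqref{cavity} is typically within $\vare<\delta_0/4$ of $\iota$. Hence $\Eh|\Lambda|\to0$. So $s$ and $s'$ are typically $\delta_0$-consistent, and \eqref{stable} holds typically.

Next take $g=X^2-X'^2$ and $\Lambda=\omega$. By \eqref{L2}, \eqref{stable}, \eqref{weight} and $\Eh\kappa^2\to0$,
\[
\frac\eta2\,\Eh\omega^2\le C(\vare+\be)\,\Eh d^2+o_N(1).
\]
Finally take $g=(X-X')^2$ and $\Lambda=1$. In the same way, \eqref{L3} gives
\[
\frac\eta2\,\Eh d^2\le C\,\Eh\omega^2+C(\vare+\be)\,\Eh d^2+o_N(1).
\]
If $\vare$ is small and $\gamma_0$ is large, these two inequalities force $\Eh d^2\to0$.

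The covariance matrix of $\la\cdot\ra_-$ is the sum of $\sum_\alpha p_\alpha C_{\mu_\alpha}$ and the covariance matrix of $s_\alpha$ under $p$. Bounding the norm of the latter by its trace,
\[
\E v(\la\cdot\ra_-)\le\E\sum_\alpha p_\alpha v(\mu_\alpha)+\frac12\Eh d^2\to0 .
\]
The second part of Lemma \ref{product} transfers this to the marginal of $\la\cdot\ra$ on the first $N-1$ sites. Thus $D_N\to0$.
\end{proof}

\subsection{Annealed decoupling}\label{sec_annealed}

The following argument is standard, cf.\ \cite{CP}. Its second half is the scheme of Aizenman, Sims and Starr \cite{ASS}, in the form used in \cite[Section 3]{KS}.

\begin{proof}[Proof of Proposition \ref{annealed}]
Start from the graph induced on the first $N-1$ sites. Adding each absent edge independently with probability $\gamma/((N-1)(N-\gamma))$ produces the graph which defines $f_{N-1}$. If $\mathcal E$ denotes the set of added edges, then
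\begin{equation}\label{incr}
I_N=\E\log\la1+R\ra_--\E\log\Big\la\prod_{\{i,j\}\in\mathcal E}(1-\theta\s_i\s_j)\Big\ra_- .
\end{equation}
As $\E|\mathcal E|\le\gamma$, this gives the bound on $|I_N|$.

Assume now that $D_N\to0$. By Lemma \ref{product}, $v$ vanishes in probability for the systems induced on $N-1$ and on $N-2$ sites. By (P1), the empirical laws of their magnetizations are asymptotically equal to $\pi_N$. Call the second of these laws $\pi'$.

With probability $1-o_N(1)$ the last two sites are not adjacent. Their neighborhoods among the other sites are independent. By (P2), the pair $(\la\s_{N-1}\ra,\la\s_N\ra)$ is therefore close in probability to a pair which, given the system on $N-2$ sites, has law $T\pi'\otimes T\pi'$. For continuous $g$, symmetry and the uniform continuity of $T$ now give
\[
\E\big(\pi_N(g)-T\pi_N(g)\big)^2=\E\prod_{i=N-1}^N\big(g(\la\s_i\ra)-T\pi'(g)\big)+o_N(1)=o_N(1).
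\]
By compactness, $\pi_N$ approaches the set of fixpoints in probability.

Finally, up to $o_N(1)$ in total variation, $\mathcal E$ consists of a Poisson$(\gamma/2)$ number of pairs of uniform sites, independent of $\la\cdot\ra_-$. The second logarithm in \eqref{incr} is at most $\be|\mathcal E|$ in absolute value, hence uniformly integrable. By (P2), the two terms of \eqref{incr} equal the two terms of $\E\mathcal P(\pi_N)$, up to $o_N(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{decoupling}}

Fix $h$. For $\vare,t>0$,
\[
\la\mathbf 1\{M\ge m_\star(h)+\vare\}\ra\le e^{-Nt(m_\star(h)+\vare)}\,\frac{Z_N(h+t)}{Z_N(h)} .
\]
By Theorem \ref{free} and the variance bound in Lemma \ref{lindeberg}, $N^{-1}\log Z_N\to f$ in probability at every field. By \eqref{C1}, the right-hand side vanishes in probability once $t$ is small. The lower tail is treated in the same way.

Thus $\E\la(M-\la M\ra)^2\ra\to0$ along the full sequence, and $D_N\to0$ by Proposition \ref{quenched}. By Propositions \ref{annealed} and \ref{unique}, $\pi_N\to\nu_\star$ in probability. By symmetry, the first $k$ sites may be replaced by $k$ independent uniform sites, and (P2) concludes the proof. \hfill$\square$

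\section{Appendix}

We prove Lemma \ref{scalar}. In this section $Y$ is the Gaussian variable of \eqref{gauss}, and $u\defi a-V/2$ is its mean.

\begin{proof}[Proof of the bounds on $B_\star$]
If $VA\ge Q$, then $V/Q\ge1/A\ge16$.

For the upper bound take $u=-2.78$ and $V=10$, and let $p$ be the density of $Y$. Rounded to the digits shown,
\[
\sum_{n\in\mathbb Z}x(n)^2p(n)=0.1396,\qquad\sum_{n\in\mathbb Z}w(n)^2p(n)=0.01405 .
\]
We use the following bound \cite[Theorem 5.1]{TW}. Suppose a function is analytic and decays uniformly in the strip $|\operatorname{Im}y|<c$, and has $L^1$ norm at most $K$ on each horizontal line of the strip. Then its sum over $\mathbb Z$ and its integral over $\R$ differ by at most $2K/(e^{2\pi c}-1)$.

In the strip with $c=\pi/2$ we have $|x|\le1$, $|w|\le1/2$ and $|p(y)|\le e^{\pi^2/80}p(\operatorname{Re}y)$. The two errors are thus at most $1.2\cdot10^{-4}$ and $3\cdot10^{-5}$. Hence
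\[
\frac{10}{72}<0.1394<Q<0.1398<10A ,
\]
and $B_\star^2<72$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{scalar}-i) and ii)]
Uniqueness is clear if $a=\pm\infty$, and all of i) is clear if $b=0$. Otherwise put $c_j\defi\E(x^jw)(Y)$. By \eqref{calc},
\[
\partial_am=c_0,\qquad\partial_Vm=-c_1,\qquad\partial_aQ=2c_1,\qquad\partial_VQ=A-2c_2 .
\]
For $b<B_\star$, every $b$-solution has $b^2A<1$, by \eqref{Bstar}. The function $V\mapsto V-b^2Q$ is negative at $0$, positive for $V\ge b^2$, and has positive derivative at each zero. So it has exactly one zero. By the implicit function theorem and $c_1^2\le c_0c_2$,
\[
m_b'(a)=c_0-\frac{2b^2c_1^2}{1-b^2A+2b^2c_2}>0 .
\]
Continuity at $\pm\infty$ follows from $V\le b^2$. This proves i).

If $b>B_\star$, choose $(a,V)$ with $VA\ge Q$ and $V/Q<b^2$. Decrease $a$ until $Q=V/b^2$. The ratio $A/Q$ is the mean of the decreasing function $(1-x)^2$ under the density proportional to $x(y)^2e^{-y^2/(2V)}e^{uy/V}$. It therefore increases strictly as $a$ decreases, and we end with $b^2A=VA/Q>1$.
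\end{proof}

For part iii) we need three bounds on $A_t$. Put
\[
u_V\defi\sqrt{\tfrac23(V+1)(V+2)},\qquad S(V)\defi\frac{27}4\exp\Big(\frac V{3(V+1)}\Big).
\]

\begin{lem}\label{three}
For all $u\in\R$, $V>0$ and $t\ge0$:
\[
\text{a) }A_t\le\frac1{6\sqrt{2\pi V}};\qquad\text{b) }A_t\le A\ \text{ if }|u|\le u_V;\qquad\text{c) }A_t\le\frac m{S(V)} .
\]
\end{lem}

The conclusion of b) is proved in \cite{Chen} for $u=0$, and in \cite{Lop} for $|u|\le V$. We need the larger range at small $V$.

\begin{proof}
Since $w(y)=1/(4\cosh^2(y/2))$, removing the drift of $Y_t$ gives, as in \cite{Lop},
\begin{equation}\label{At}
A_t=\frac{e^{-t/8}}{16}\,\E\Big[\cosh^{-1}\Big(\frac Y2\Big)\cosh^{-3}\Big(\frac{Y+W_t}2\Big)\Big],
\end{equation}
where the exponents denote powers.

\smallskip
a) Bound the density of $Y$ by $(2\pi V)^{-1/2}$. Then use H\"older's inequality and $\int_\R w^2=1/6$.

\smallskip
b) By \eqref{At} we may assume $u\ge0$. Let $\E^*$ refer to the law of $Y$ tilted by $w(Y)^2$, and let $\tau\defi\tanh(Y/2)$. As $(\log w^2)'=-2\tanh(y/2)$, integration by parts gives
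\[
u=\E^*Y+2V\E^*\tau,\qquad\Cov^*\Big(\tau,\frac YV+2\tau\Big)=\frac{1-\E^*\tau^2}2 .
\]
Both $\tau$ and $Y-2\tau$ are odd increasing functions of $Y$. Since $u\ge0$, their means are non-negative, and so is their covariance. Hence
\[
u\ge2(V+1)\E^*\tau\ge0,\qquad\Var^*\tau\le\frac{V(1-\E^*\tau^2)}{4(V+1)} .
\]
If $\E^*\tau^2>1/3$, these inequalities give $(\E^*\tau)^2>(V+2)/(6(V+1))$, and then $u>u_V$. Thus $\E^*\tau^2\le1/3$.

We extend this to the higher moments. Let $\rho$ be the density of $|\tau|$ on $(0,1)$ under the tilted law. At the point $\tanh(y/2)$ it is proportional to $w(y)e^{-y^2/(2V)}\cosh(cy)$, with $c\defi u/V$. The logarithmic derivative of this expression is
\[
c\tanh(cy)-y/V-\tanh(y/2).
\]
If $c\le1/2$, this is negative for $y>0$. If $c\ge1/2$, its ratio to $\tanh(y/2)$ is decreasing in $y>0$. In both cases $\rho$ is unimodal, so $\{\rho>1\}$ is an interval.

For $j\ge1$, let $l$ be the affine function of $\tau^2$ which agrees with $\tau^{2j}$ at the two endpoints of this interval. By convexity, $(\tau^{2j}-l)(\rho-1)\le0$ on $(0,1)$. The slope of $l$ is non-negative and $\E^*\tau^2\le1/3$, so $\int_0^1l\,(\rho-1)\le0$. Adding the two, we get $\E^*\tau^{2j}\le1/(2j+1)$.

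Now insert the addition formula for $\cosh$ in \eqref{At}, and use the symmetry of $W_t$. With $\vartheta\defi\tanh(W_t/2)$,
\begin{align*}
\frac{A_t}A&=e^{-t/8}\,\E\Big[\cosh^{-3}(W_t/2)\,\E^*(1+\tau\vartheta)^{-3}\Big]\\
&=e^{-t/8}\,\E\Big[\cosh^{-3}(W_t/2)\sum_{j\ge0}(j+1)(2j+1)\,\vartheta^{2j}\,\E^*\tau^{2j}\Big].
\end{align*}
The sum is at most $(1-\vartheta^2)^{-2}=\cosh^4(W_t/2)$, and $\E\cosh(W_t/2)=e^{t/8}$.

\smallskip
c) Let $k\defi x(1-x)^2$. Since $w^2=xk$ and $L_tx(Y_t)=x(Y)e^{W_t-t/2}$,
\[
A_t=\E\,x(Y)k(Y+W_t+t/2)\le\sup_{c\in\R}\E\,x(Y)k(Y+c).
\]
Fix $c$. Let $U$ be the variable $Y+c+\log2$ under the law tilted by $x(Y)k(Y+c)$, and let $p$ be its density. As $1/k(y)=e^{-y}(1+e^y)^3$,
\[
\frac m{\E\,x(Y)k(Y+c)}=\frac{27}4\cdot\frac{\E\big(8e^{-U}+12+6e^U+e^{2U}\big)}{27} .
\]
We have $-(\log x)''=w\le1/4$ and $-(\log k)''=3w\le3/4$. So $-(\log p)''\le1/v$, where $v\defi V/(V+1)$. By a change of variables, Jensen's inequality and $\E(\log p)'(U)=0$,
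\[
\E e^{jU}=\E\Big[e^{j(U+jv)}\frac{p(U+jv)}{p(U)}\Big]\ge\exp\Big(j\,\E U+\frac{j^2v}2\Big).
\]
The weights $(8,12,6,1)/27$ on $j=-1,0,1,2$ have mean $0$ and second moment $2/3$. A second use of Jensen's inequality bounds the ratio from below by $\frac{27}4e^{v/3}=S(V)$.
\end{proof}

\begin{lem}\label{smallV}
Every $b$-solution with $b^2\le72$ and $V\le5/2$ satisfies $b^2m<S(V)$.
\end{lem}

\begin{proof}
This is clear if $b=0$ or $a=\pm\infty$. Otherwise put $\xi\defi Q/m$, so that $b^2m=V/\xi$. Suppose that $V/\xi\ge S(V)$; in particular $\xi<1/2$. We have $\E x'(Y)=m(1-\xi)$. Since $\E x(Y)^3\ge Q^2/m$, we also have
\[
\E x''(Y)=m-3Q+2\,\E x(Y)^3\ge m(1-\xi)(1-2\xi).
\]
Keeping the first three terms of the Hermite expansion of $x(Y)$, we obtain
\[
\frac{\xi^2}Q=\frac Q{m^2}\ge1+V(1-\xi)^2+\frac{V^2}2(1-\xi)^2(1-2\xi)^2 .
\]
Multiply by $V/\xi^2$. For every $0<S\le S(V)$ this gives
\[
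b^2\ge\Theta(S,\xi)\defi\frac S\xi+S^2(1-\xi)^2+\frac{S^3}2\,\xi(1-\xi)^2(1-2\xi)^2 .
\]
For $S\le9$, the function $\Theta$ decreases in $\xi\in(0,1/2)$. Indeed, the derivative of $\xi(1-\xi)^2(1-2\xi)^2$ is $(1-\xi)(1-2\xi)(1-9\xi+10\xi^2)$. This is negative for $\xi\ge1/7$. For $\xi\le1/7$ it is at most $1$, while $S/\xi^2\ge49S>S^3/2$.

The function $S(V)$ is increasing, and $\xi\le V/S(V)$. We split the range of $V$ into four intervals:
\[
\begin{array}{c|cccc}
V\in&(0,1.2]&[1.2,2]&[2,2.3]&[2.3,2.5]\\\hline
S(V)\ge&6.75&8&8.4&8.5\\
\xi\le&0.18&0.25&0.28&0.295\\
\Theta\ge&75.7&77&74.9&72.2
\end{array}
\]
In each case $b^2>72$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{scalar}-iii)]
The triples $(b,a,V)$ such that $b\le B_0$ and $(a,V)$ is a $b$-solution form a compact set. On this set $b^2A<1$. On its closed subset $\{V\le5/2\}$ we have $b^2m/S(V)<1$, by Lemma \ref{smallV}. By continuity, both quantities are bounded away from $1$ there. In view of Lemma \ref{three}-b) and c), it remains to consider solutions with finite $a$, $V>5/2$ and $|u|>u_V$.

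Since $x(y)^2\le e^y/4$, we have $V/72\le Q\le e^{u+V/2}/4$. For $V\ge5/2$ this yields
\[
-u\le\frac V2+\log\frac{18}V\le\frac V2+1.98<u_V ,
\]
because $u_V-V/2$ is increasing and equals $\sqrt{10.5}-1.25>1.99$ at $V=5/2$. Hence $u>u_V$. In particular $u>1$ and $u>\sqrt{2V}$, so
\[
Q\ge\frac12x(1)^2+\frac14\PP(0\le Y\le u)>\frac14+\frac1{12}=\frac13 .
\]
By Lemma \ref{three}-a),
\[
b^2A_t\le\frac b{6\sqrt{2\pi Q}}\le\sqrt{\frac3\pi}<1 .
\]
This completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ASS} M. Aizenman, R. Sims and S. L. Starr, {\it Extended variational principle for the Sherrington--Kirkpatrick spin-glass model}, Phys. Rev. B 68 (2003), 214403.

\bibitem{AT} J. R. L. de Almeida and D. J. Thouless, {\it Stability of the Sherrington--Kirkpatrick solution of a spin glass model}, J. Phys. A 11 (1978), 983--990.

\bibitem{BC} V. Bapst and A. Coja-Oghlan, {\it Harnessing the Bethe free energy}, arXiv:1504.03975.

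\bibitem{BCS} R. Biswas, W.-K. Chen and A. Sen, {\it On the replica symmetric solution in general diluted spin glasses}, arXiv:2410.15599.

\bibitem{Chen} W.-K. Chen, {\it On the Almeida--Thouless transition line in the Sherrington--Kirkpatrick model with centered Gaussian external field}, Electron. Commun. Probab. 26 (2021).

\bibitem{CEJKK} A. Coja-Oghlan, C. Efthymiou, N. Jaafari, M. Kang and T. Kapetanopoulos, {\it Charting the replica symmetric phase}, arXiv:1704.01043.

\bibitem{CKPZ} A. Coja-Oghlan, F. Krzakala, W. Perkins and L. Zdeborov\'a, {\it Information-theoretic thresholds from the cavity method}, Adv. Math. 333 (2018).

\bibitem{CP} A. Coja-Oghlan and W. Perkins, {\it Belief propagation on replica symmetric random factor graph models}, Ann. Inst. Henri Poincar\'e D 5 (2018).

\bibitem{DMS} A. Dembo, A. Montanari and S. Sen, {\it Extremal cuts of sparse random graphs}, Ann. Probab. 45 (2017).

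\bibitem{Gue} F. Guerra, {\it Broken replica symmetry bounds in the mean field spin glass model}, Comm. Math. Phys. 233 (2003), 1--12.

\bibitem{GT} F. Guerra and F. L. Toninelli, {\it The high temperature region of the Viana--Bray diluted spin glass model}, J. Stat. Phys. 115 (2004).

\bibitem{KS} N. Kistler and M. A. Schmidt, {\it On the replica symmetry phase of the independent set problem}, arXiv:1512.04462.

\bibitem{KN} S. Kusuoka and S. Nakajima, {\it A quantitative replica-symmetric bound for Sherrington--Kirkpatrick model in the entire de Almeida--Thouless region}, arXiv:2608.23413.

\bibitem{LP} G. Last and M. Penrose, {\it Lectures on the Poisson Process}, Cambridge University Press (2017).

\bibitem{Lop} P. Lopatto, {\it Replica symmetry up to the de Almeida--Thouless line in the Sherrington--Kirkpatrick model}, arXiv:2604.11921.

\bibitem{Mon} A. Montanari, {\it Estimating random variables from random sparse observations}, Eur. Trans. Telecommun. 19 (2008).

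\bibitem{Pan} D. Panchenko, {\it On the replica symmetric solution of the $K$-sat model}, Electron. J. Probab. 19 (2014).

\bibitem{Rus} F. M. Russo, {\it Lattice gas analogue of SK model: a paradigm for the glass transition}, arXiv:cond-mat/9711013.

\bibitem{Sch} L. Schiller, {\it Glauber dynamics for antiferromagnetic spin systems on $G(n,d/n)$: rapid mixing up to uniqueness for colorings and beyond uniqueness for Potts and hard-core}, arXiv:2611.12444.

\bibitem{Tal} M. Talagrand, {\it Mean Field Models for Spin Glasses}, Volumes I and II, Springer (2011).

\bibitem{Ton} F. L. Toninelli, {\it About the Almeida--Thouless transition line in the Sherrington--Kirkpatrick mean-field spin glass model}, Europhys. Lett. 60 (2002), 764--767.

\bibitem{TW} L. N. Trefethen and J. A. C. Weideman, {\it The exponentially convergent trapezoidal rule}, SIAM Rev. 56 (2014), 385--458.

\end{thebibliography}

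\end{document}
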